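# Conditional Time Score Matching by Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratios can be estimated by integrating a time score along a probability path. The main theorem of Yu et al. (2025) states that regressing on the time score of a mixture and regressing on the time scores of its components give the same loss, up to a constant. The shortest proofs we know have two stages: they identify the score with a posterior mean, then apply the Pythagorean identity for conditional expectations. We give a proof that needs neither. At a fixed point, the model-dependent part of the density-weighted squared error is linear in the density, so it commutes with mixing. The proof expands one square and places no integrability assumption on the model or the weighting function. It is a streamlining of Vincent's (2011) computation and not a new principle.

## 1 Introduction

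Two distant densities are easier to compare when they are joined by a path of intermediate densities (Rhodes et al., 2020). For a continuous path, their log-ratio is the integral of the time score, which can be learnt by Time Score Matching (TSM; Choi et al., 2022).

Yu et al. (2025) write the path as a mixture and regress on the time scores of its components, an objective they call Conditional Time Score Matching (CTSM). Their method rests on their Theorem 1, that the two objectives differ by a constant. We take this as the main theorem, and keep their numbering of theorems.

Their proof first shows that the time score is a posterior mean of conditional time scores. It then expands both losses and matches the terms, following Lipman et al. (2023) and Tong et al. (2024). The posterior formula is also used by Guth et al. (2025) and Chen et al. (2026, Proposition A.4). The second stage can be compressed into an orthogonal projection, as is done for Stein scores by Strasman (2026, Lemma 2.4 and Proposition 2.5) and Strasman et al. (2026, Appendix A.1). This projection proof is the simplest we know, and it is our benchmark.

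In this work, we shorten the argument. First, in Section 3 we prove Theorem 1 without posteriors or conditional expectations. The same computation gives its vectorized and general versions.

Second, in Section 4 we show that our one hypothesis, which the earlier proofs also use, is necessary. We verify it for the standard Gaussian paths.

Third, in Section 5 we derive the error bound of Yu et al. in a slightly stronger form, so that all four of their theorems are covered. Our claim of a simpler proof concerns Theorem 1, and Section 6 states its extent.

## 2 Background

**Probability path.** Draw $t\sim p(t)$ in $[0,1]$ and an independent conditioning variable $z\sim p(z)$. Then draw $x\in\mathbb R^D$ from a density $p_t(x|z)$. The laws of $t$ and $z$ are arbitrary, and all functions are jointly measurable. We write $\mathbb E$ for the joint expectation and $\mathbb E_z$ for integration against $p(z)$ with $(x,t)$ fixed.

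The marginal path satisfies

$$
p_t(x)=\mathbb E_z[p_t(x|z)],\qquad \partial_t p_t(x)=\mathbb E_z[\partial_t p_t(x|z)]. \tag{1}
$$

The first equality is a definition. The second is our hypothesis: for $p(dt)\,dx$-almost every $(x,t)$, the derivatives exist (the conditional one for almost every $z$), the expectation converges absolutely, and equality holds. Yu et al. use this equality as the first step in deriving their posterior formula.

**Time score.** The time score of a path $q$ is $\partial_t\log q$, which we set to zero where $q=0$. A nonnegative function has derivative zero at any interior zero where it is differentiable, so $q\,\partial_t\log q=\partial_t q$ holds there too. If $p(t)$ charges an endpoint, we take the densities there to be positive and the derivatives one-sided.

**Objectives.** For a weight $\lambda(t)>0$ and a real-valued model $s(x,t)$, such as a network $s_\theta$, define

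$$
\begin{aligned}
\mathcal L_{\rm TSM}(s)&=\mathbb E\big[\lambda(t)\,(\partial_t\log p_t(x)-s(x,t))^2\big],\\
\mathcal L_{\rm CTSM}(s)&=\mathbb E\big[\lambda(t)\,(\partial_t\log p_t(x|z)-s(x,t))^2\big].
\end{aligned}
$$

Both take values in $[0,\infty]$.

## 3 Equivalence of the Objectives

### 3.1 Basic Argument

**Keeping the density with the error.** At a fixed $(x,t)$, the model is just a number $a$. For any path $q$,

$$
q\,(\partial_t\log q-a)^2
=\underbrace{q\,(\partial_t\log q)^2}_{\text{free of }a}
+\underbrace{a^2q-2a\,\partial_t q}_{\text{linear in }q}. \tag{2}
$$

TSM averages the path over $z$ and then evaluates Eq. 2. CTSM evaluates Eq. 2 and then averages. The order does not affect the linear term, and the other term does not involve the model. This gives the main theorem.

**Theorem 1 (Equivalence for the time score).** *Under Eq. 1, there is a constant $C\in[0,\infty]$ such that, for every model $s$,*

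$$
\mathcal L_{\rm CTSM}(s)=\mathcal L_{\rm TSM}(s)+C.
$$

The complete proof is in Appendix A.1. The constant is finite as soon as one model has finite CTSM loss. In that case, the two objectives have the same minimizers over any class of models.

### 3.2 Vectorized Variant

Suppose that the autoregressive factors of $p_t(x|z)$ are differentiable in $t$ wherever this density is positive. On that set, the quantities $f_i=\partial_t\log p_t(x^i|x^{<i},z)$ sum to $\partial_t\log p_t(x|z)$. Elsewhere, set $f_i=0$. The vectorized objective fits a model with $D$ outputs to $f=(f_1,\dots,f_D)$:

$$
\mathcal L_{\text{CTSM-v}}(s)=\mathbb E\big[\lambda(t)\,\|f-s(x,t)\|^2\big].
$$

**Theorem 2 (Recovering the time score from its vectorization).** *Assume Eq. 1 and that $\mathcal L_{\text{CTSM-v}}$ is not identically infinite. Then it has an almost surely unique minimizer $g$ among measurable functions, and $\sum_i g_i(x,t)=\partial_t\log p_t(x)$ almost surely.*

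We prove this in Appendix A.2. The conclusion carries over to any parametric class that contains $g$.

### 3.3 General Framework

Let $f(x,t,z)\in\mathbb R^m$ be any target whose posterior mean $g(x,t)=\mathbb E_{p_t(z|x)}[f]$ exists. With the denominator cleared, this definition reads

$$
p_t(x)\,g(x,t)=\mathbb E_z\big[p_t(x|z)\,f(x,t,z)\big], \tag{3}
$$

where the expectation converges absolutely for almost every $(x,t)$. Where $p_t(x)=0$, both sides vanish and we set $g=0$. Eq. 3 now takes the place of the second equality in Eq. 1.

**Theorem 3 (Equivalence for a general target).** *Under Eq. 3, there is a constant $C\in[0,\infty]$ such that, for every model $s(x,t)\in\mathbb R^m$,*

$$
\mathbb E\big[\lambda(t)\|f-s\|^2\big]=\mathbb E\big[\lambda(t)\|g-s\|^2\big]+C.
$$

The proof is in Appendix A.2. Our proof of Theorem 1 does not use this result.

## 4 Admissible Probability Paths

The two results of this section show that our hypothesis costs no generality. Neither is used in proving the theorems.

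**Necessity of the hypothesis.** When the losses are finite, Theorem 1 is equivalent to differentiating the mixture term by term.

**Proposition 1 (Converse).** *Suppose that the derivatives in Eq. 1 exist and that both losses are finite at $s=0$. If $\mathcal L_{\rm CTSM}(s)-\mathcal L_{\rm TSM}(s)$ is the same for all $s$ with $\mathbb E[\lambda s^2]<\infty$, then Eq. 1 holds.*

The proof is in Appendix B.1. The hypothesis can fail. Take $z\sim\mathcal N(0,1)$ and $x$ uniform on $[z+t,z+t+1]$. The conditional time score is almost surely zero, although the marginal moves with $t$.

**Gaussian paths.** Yu et al. use two paths of the form $p_t(x|z)=\mathcal N(x;\mu_t(z),k_tI)$.

**Proposition 2 (Gaussian paths are admissible).** *Eq. 1 holds for all $x$ and all $t\in(0,1)$ in the following cases.*

1. *The variance-preserving path $\mu_t=\alpha_tz$, $k_t=1-\alpha_t^2$, for any $C^1$ schedule $\alpha:(0,1)\to(0,1)$ and any law of $z$.*
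2. *The bridge path $z=(x_0,x_1)$, $\mu_t=(1-t)x_0+tx_1$, $k_t=\sigma^2t(1-t)$, with $\sigma>0$ and $\mathbb E\|x_1-x_0\|<\infty$.*

We verify this in Appendix B.2.

## 5 Theoretical Guarantees

Write $s^*(x,t)=\partial_t\log p_t(x)$, and let $\hat s$ approximate it. Choose nodes $t_i\in[(i-1)/K,\,i/K]$ and put $p_K=\frac1K\sum_i\delta_{t_i}$. The true and estimated densities satisfy

$$
\log \frac{p_1(x)}{p_0(x)}=\int_0^1s^*(x,t)\,dt,\qquad
\log \frac{\hat p_1(x)}{p_0(x)}=\frac1K\sum_{i=1}^K\hat s(x,t_i). \tag{4}
$$

As in Yu et al., $\hat p_1$ is not renormalized, and $\mathrm{KL}(p_1,\hat p_1)$ denotes $\mathbb E_{p_1}[\log p_1-\log\hat p_1]$, which may be negative.

**Theorem 4 (Error bound).** *If $t\mapsto s^*(x,t)$ is $L(x)$-Lipschitz, then*

$$
\mathbb E_{p_1}|\log p_1-\log\hat p_1|\le\frac{\mathbb E_{p_1}[L]}{2K}+\mathbb E_{p_1,p_K}|s^*-\hat s|. \tag{5}
$$

*In particular, whenever the right side below is finite,*

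$$
\mathrm{KL}(p_1,\hat p_1)^2\le\frac{\mathbb E_{p_1}[L^2]}{2K^2}+2\,\mathbb E_{p_1,p_K}\big[(s^*-\hat s)^2\big]. \tag{6}
$$

Eq. 6 is the bound of Yu et al. The proof in Appendix A.3 uses their split into discretization and estimation errors, but squares only at the end. We do not revisit their asymptotic Proposition 5.

## 6 Discussion

**What is simpler.** The table lists what each argument uses to get from Eq. 1 to Theorem 1. The two middle columns refer to proofs for Stein scores, transcribed to time scores.

| Ingredient | Yu et al. | Projection | Vincent | Here |
|---|---|---|---|---|
| Expanding a square | yes | yes | yes | yes |
| Lemma expressing the score as a posterior mean | yes | yes | no | no |
| Orthogonality of conditional expectation | no | yes | no | no |
| Signed cross term integrated over $(x,t,z)$ | yes | yes | yes | no |
| Integrability conditions on the model | yes | yes | yes | no |

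Vincent's (2011) proof is the closest. It already avoids the posterior and uses the identity $q\,\partial\log q=\partial q$. It splits each loss into three integrals and transforms one cross integral into the other. We compare the losses before integrating over $(x,t)$. The equality of the cross terms is then Eq. 1 itself, and only nonnegative functions remain to be integrated.

**What is not simpler.** The earlier proofs were already short, so the gain is modest. For Theorem 3 taken alone, the posterior mean is part of the statement and there is no lemma to remove. Our argument there is the classical bias–variance identity multiplied by $p_t(x)$. A projection proof carried out conditionally on $(x,t)$ is equally short and also avoids integrability conditions on the model, although it still needs the posterior lemma to reach Theorem 1. We therefore claim no essential simplification of Theorems 2–4.

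**Connections with scoring rules.** For the divergence $d$ of a proper scoring rule, $d(P,Q)-d(P,Q_0)$ is affine in $P$. Parry et al. (2012, Section 2) state this property and credit it to Dawid. Eq. 2 is a pointwise instance of the same principle, with the zero model as the reference.

**Connections with generative modeling.** Holderrieth et al. (2024) use affinity in the regression target to treat general Bregman losses, whereas Eq. 2 uses linearity in the path itself. Working with the pair $(q,qf)$, as in Eq. 3, is the familiar passage to density and momentum (Benamou and Brenier, 2000).

## 7 Conclusion

TSM and CTSM agree up to a constant because the model enters the loss only through an expression that is linear in the path. Applying this observation at a single point proves the theorem directly from the derivative of the mixture.

# Appendix

## A Theoretical Results

### A.1 Proof of Theorem 1

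Fix $(x,t)$ where Eq. 1 holds, and write $q_z=p_t(x|z)$ and $q=p_t(x)$. For every $a\in\mathbb R$, Eq. 1 gives $\mathbb E_z[a^2q_z-2a\,\partial_tq_z]=a^2q-2a\,\partial_tq$. Hence, by Eq. 2,

$$
\mathbb E_z\big[q_z(\partial_t\log q_z-a)^2\big]=q\,(\partial_t\log q-a)^2+c(x,t),
$$

where $c=\mathbb E_z[q_z(\partial_t\log q_z)^2]-q(\partial_t\log q)^2$ does not depend on $a$. Taking $a=\partial_t\log q$ shows that $c\in[0,\infty]$.

Now take $a=s(x,t)$ and integrate against $\lambda(t)\,dx\,p(dt)$. All terms are nonnegative, so this gives the theorem with $C=\iint\lambda\,c\,dx\,p(dt)$. ∎

### A.2 Proofs of Theorems 2 and 3

*Proof of Theorem 3.* Keep the notation $q_z,q$, and fix $(x,t)$ where $q$ is finite and Eq. 3 holds. For every $a\in\mathbb R^m$, the expression $\|a\|^2q_z-2\langle a,q_zf\rangle$ has mean $\|a\|^2q-2\langle a,qg\rangle$. Hence

$$
\mathbb E_z\big[q_z\|f-a\|^2\big]=q\,\|g-a\|^2+c(x,t),\qquad c=\mathbb E_z[q_z\|f\|^2]-q\|g\|^2.
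$$

Taking $a=g$ shows that $c\in[0,\infty]$. Take $a=s(x,t)$ and integrate against $\lambda(t)\,dx\,p(dt)$. ∎

*Remark.* If $\mathbb E[\lambda\|f-s\|^2]$ is finite for some $s$, then $g$ exists and $C$ is finite. Indeed, $\mathbb E_z[q_z\|f-s\|^2]$ and $\mathbb E_z[q_z]$ are then finite for almost every $(x,t)$. The bound $\|f\|\le\|s\|+1+\|f-s\|^2$ gives absolute convergence in Eq. 3, and Theorem 3 bounds $C$ by the loss of $s$.

*Proof of Theorem 2.* By the remark and Theorem 3, $\mathcal L_{\text{CTSM-v}}(s)=\mathbb E[\lambda\|g-s\|^2]+C$ with $C<\infty$. Since $\lambda>0$, this is minimal exactly when $s=g$ almost surely. Summing the entries of Eq. 3 and using Eq. 1,

$$
q\sum_ig_i=\mathbb E_z[q_z\,\partial_t\log q_z]=\mathbb E_z[\partial_tq_z]=\partial_tq.
$$

Divide by $q$, which is almost surely positive. ∎

### A.3 Proof of Theorem 4

Let $u$ be uniform on $[0,1)$, and set $\tau=t_i$ when $u\in[(i-1)/K,\,i/K)$. Then $\tau\sim p_K$ and $\mathbb E_u|u-\tau|\le1/(2K)$. By Eq. 4 and the Lipschitz condition,

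$$
|\log p_1(x)-\log\hat p_1(x)|
=\big|\mathbb E_u[s^*(x,u)-\hat s(x,\tau)]\big|
\le\frac{L(x)}{2K}+\mathbb E_u|s^*(x,\tau)-\hat s(x,\tau)|.
$$

Averaging over $x\sim p_1$ gives Eq. 5. Eq. 6 follows from $(A+B)^2\le2A^2+2B^2$ and Jensen's inequality. ∎

## B Probability Paths

### B.1 Proof of Proposition 1

Let $f$ be the conditional time score, $h$ the marginal time score, and $\|v\|_\lambda^2=\mathbb E[\lambda v^2]$. The remark in Appendix A.2 provides $g$ satisfying Eq. 3. Theorem 3, which does not use the second equality of Eq. 1, gives $\mathcal L_{\rm CTSM}(s)=\|g-s\|_\lambda^2+C$. Since both losses are finite at zero, $\|g\|_\lambda$, $\|h\|_\lambda$ and $C$ are finite.

The difference of the losses is $C+\|g-h\|_\lambda^2$ at $s=h$, and $C-\|g-h\|_\lambda^2$ at $s=g$. These agree by assumption, so $g=h$ almost surely. Therefore $\partial_tq=qh=qg=\mathbb E_z[\partial_tq_z]$ for almost every $(x,t)$. ∎

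### B.2 Proof of Proposition 2

Fix $x$ and a compact interval $J\subset(0,1)$. With $\epsilon=(x-\mu_t(z))/\sqrt{k_t}$,

$$
\partial_tp_t(x|z)=(2\pi k_t)^{-D/2}e^{-\|\epsilon\|^2/2}
\left[\frac{\dot k_t}{2k_t}\big(\|\epsilon\|^2-D\big)+\frac{\langle\dot\mu_t,\epsilon\rangle}{\sqrt{k_t}}\right].
$$

A polynomial in $\epsilon$ multiplied by $e^{-\|\epsilon\|^2/2}$ is bounded.

For the variance-preserving path, $\dot\mu_t=(\dot\alpha_t/\alpha_t)(x-\sqrt{k_t}\,\epsilon)$. The bracket is then a quadratic polynomial in $\epsilon$ whose coefficients are bounded on $J$ and do not depend on $z$. So the derivative is bounded uniformly in $z$ and $t\in J$.

For the bridge path, $\dot\mu_t=x_1-x_0$. The derivative is bounded on $J$ by a constant times $1+\|x_1-x_0\|$, which is integrable.

In both cases $p_t(x|z)\le(2\pi k_t)^{-D/2}$, and the mean value theorem with dominated convergence gives Eq. 1. ∎
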